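# Worst Case Traffic for Pricing in Multi Server Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pricing in a loss system with $K$ servers, renewal arrivals, i.i.d. valuations and i.i.d. service times. These are mutually independent and have general distributions with finite means. We find the exact worst case of the optimal revenue rate in two settings.

First, we fix a skip-free interarrival distribution, such as a constant, Erlang or shifted exponential one. The infimum of the optimal revenue over all service distributions with a given mean is then the optimal revenue of the $M/M/K/K$ system.

Second, we allow every renewal process, and fix only the arrival rate and the mean number of arrivals during one service. The worst case is then given by a scalar recursion. One list of prices, attached to the servers, earns at least this amount in all such systems. It also earns a fraction at least $1-(1-1/K)^K>1-1/e$ of the optimal revenue of each.

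We also consider static prices in irreducible closed networks, where jobs carry servers between sites. Poisson demand is the worst among independent renewal streams with new better than used (NBU) interarrival times and given rates. The proof extends the product form throughput bound of Righter and Shanthikumar from log-concave densities to all NBU distributions.

## 1 Introduction

A provider who rents out servers must weigh each payment against the later jobs that it may displace. With exponential service times, this trade-off depends only on the number of busy servers. Krishnan, Singh, Maguluri and Parag [1] use this fact to compute optimal prices for Poisson and for renewal arrivals. With other service distributions, the optimal price also depends on how long each job has been running. They leave that case open.

They do make one observation about it. Under Poisson arrivals, prices that depend only on occupancy earn the same revenue for all service distributions with a given mean. Exponential service is therefore the worst case, and the Markovian optimum is a revenue that the provider can count on.

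This observation rests on insensitivity, which fails for other arrival processes. Indeed, [1] gives renewal processes for which the revenue of a fixed price tends to zero as the arrival rate grows. We ask how much revenue can be secured when neither arrivals nor services are memoryless, and which prices secure it.

### 1.1 Our Contribution

All our results hold for every number of servers and every load. They need no regularity of the valuation distribution beyond a finite mean.

1. For skip-free interarrival times, we turn any price vector of the $M/M/K/K$ system into a policy that earns exactly the same revenue rate under general service times. The $M/M/K/K$ optimum is then the exact worst case over service distributions with a given mean (Theorem 3). This covers slotted arrivals, the usual discrete time model of revenue management.

2. For arbitrary renewal arrivals, we find the exact worst case given the arrival rate and the mean number of arrivals during a service. We give $K$ prices that are maximin optimal. These two traffic parameters determine the optimal revenue within the factor $1-(1-1/K)^K$, and both ends of this range are attained (Theorem 6).

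3. For static prices in irreducible closed networks, we show that the Poisson revenue is a lower bound under NBU demand. It is an upper bound under new worse than used (NWU) demand. The same bounds hold for the throughput of closed networks of FIFO single server queues (Theorem 7).

These are worst case and approximation results. We do not compute the optimal policy for each given pair of distributions.

### 1.2 Related Work

Congestion dependent pricing of Markovian loss systems is studied in [2]. Insensitivity with state dependent Poisson arrivals is proved in [3]. For Poisson arrivals, static policies are compared with a fluid bound in [4]. For regular valuations, a static price earns $15/19$ of the optimal revenue. This is shown in [5] for exponential service and in [6] for general service. Our upper bound in Section 5 adapts the use of Little's law in [6]. The loss of occupancy dependent prices in large Poisson systems is analyzed in [7]. A guarantee of one half for independent arrivals in discrete time is given in [8]. These guarantees do not cover general renewal arrivals.

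Attaching prices to individual units is an old idea in the theory of price dispersion [9]. The rank of the best available unit guides the allocation of reusable resources in [10]. Geometric horizons are extremal for the prophet inequalities of [11], and our worst system in Section 5 is a sequence of such horizons.

Section 4 uses the insensitivity of the preemptive last come first served queue [12]. We derive the form that we need by rate conservation [13]. The new step is to drive this queue online by a given arrival stream that is not Poisson.

Static pricing in closed networks with Poisson demand is studied in [14, 15]. The closest result to Section 6 is due to Righter and Shanthikumar [16]. They prove the throughput bound for FIFO networks whose service times have increasing likelihood ratio, that is, log-concave densities. Their proof compares service disciplines in the stochastic order. They show that this comparison fails even for increasing hazard rates, a subclass of NBU. We also interchange jobs, but only after averaging over the product form distribution.

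*Notation:* We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ for a vector of ones. If $T\ge0$ has mean $\tau\in(0,\infty)$, its *equilibrium distribution* has density $\mathbb P(T>y)/\tau$ for $y>0$.

## 2 System Model

Job $n$ arrives at time $A_n=U_1+\dots+U_n$. The interarrival times are i.i.d. with distribution $F$ and mean $1/\lambda\in(0,\infty)$. Simultaneous arrivals are handled one at a time, in order. The number of arrivals by time $t$ is $N_t$, so $\mathbb EN_t/t\to\lambda$.

The service times $S_n\ge0$ are i.i.d. with distribution $H$ and mean $1/\mu\in(0,\infty)$. The valuations $V_n\ge0$ are i.i.d. with a finite positive mean, and $\overline G(p)=\mathbb P(V_1\ge p)$. The three sequences are independent.

There are $K$ servers, all idle at time zero. Job $n$ finds $Z_n$ of them busy. If $Z_n<K$, it is quoted a price in $[0,\infty]$ and joins when its valuation is at least that price. Every other job is lost. If job $n$ joins, its server is busy for each job $i>n$ with $A_i\le A_n+S_n$.

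A policy may use past arrival times, responses and service completions, and private randomness. It does not see $V_n$, $S_n$ or future arrivals when it quotes a price to job $n$. Let $\mathcal F_n$ be the information available at that moment, including the quoted price.

Let $e_n$ indicate that job $n$ joins, and let $r_n$ be its payment. The revenue by time $t$ is $R(t)=\sum_{n\le N_t}r_n$. The revenue rate of a policy is $\liminf_t\mathbb ER(t)/t$. Its supremum over policies is $R^*(F,H)$.

As in [1], we define
$$m(B)=\max_{p\ge0}\,(p-B)\overline G(p),\qquad B\ge0 .$$
The maximum is attained, since $\overline G$ is upper semicontinuous and $p\overline G(p)\to0$. The map $m$ is nonnegative, nonincreasing and continuous. For every policy and every $\mathcal F_n$-measurable $B\ge0$,
$$\mathbb E[r_n-Be_n\mid\mathcal F_n]\le m(B)\,1_{\{Z_n<K\}}. \tag{1}$$

The *overlap* of job $n$ is $L_n=\#\{i>n:A_i\le A_n+S_n\}$. It depends only on $S_n,U_{n+1},U_{n+2},\dots$, so it is independent of $(\mathcal F_n,e_n)$. Its mean
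$$a=\mathbb EL_n$$
is finite, because the renewal function grows at most linearly. For Poisson arrivals, $a=\lambda/\mu$.

We keep $K$ and $\overline G$ fixed and consider two problems.

**Problem A.** Given $F$ and $\mu$, find the infimum of $R^*(F,H)$ over $H$.

**Problem B.** Given $\lambda$ and $a$, find the infimum of $R^*(F,H)$ over $F$ and $H$, and a single policy that always earns at least this amount.

## 3 Computation of Revenue Rate

Consider first the $M/M/K/K$ system with a finite price $p_k$ when $k$ servers are busy. Let $q_k=\overline G(p_k)$. The stationary distribution $\pi$ and the revenue rate are given by
$$\lambda q_k\pi_k=(k+1)\mu\pi_{k+1},\qquad R_M(\mathbf p)=\lambda\sum_{k<K}\pi_kq_kp_k. \tag{2}$$
Let $\theta^*=\max_{\mathbf p}R_M(\mathbf p)$. The Bellman equation of this finite state problem [1, Section 5] provides numbers $\Delta_0,\dots,\Delta_{K-1}\ge0$ such that
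$$\theta^*=\lambda m(\Delta_k)1_{\{k<K\}}+k\mu\Delta_{k-1},\qquad 0\le k\le K. \tag{3}$$

For general distributions we use the following identity. In its applications, $z$ lists the remaining times on the running clocks, and $v_t(z)$ is the mean reward in $[0,t]$.

**Lemma 1.** *Let $T_1,\dots,T_d\ge0$ have means $\tau_i\in(0,\infty)$. Let $Y_i$ have the equilibrium distribution of $T_i$, with all these variables independent. Let $v_t(z)$, for $t\ge0$ and $z\in\mathbb R_+^d$, be measurable and bounded on bounded time intervals. Suppose that $v_{t+s}(z+s\mathbf 1)=v_t(z)$ for $s\ge0$, and that $v_0(z)=0$ when all coordinates are positive. Then*
$$\mathbb Ev_t(Y)=\sum_{i=1}^d\frac1{\tau_i}\int_0^t\Big(\mathbb Ev_s(Y^{i\to0})-\mathbb Ev_s(Y^{i\to T_i})\Big)ds,$$
*where $Y^{i\to x}$ is $Y$ with coordinate $i$ replaced by $x$.*

*Proof.* Conditioning $T_i$ to be positive changes neither side, so assume $T_i>0$. Take independent stationary renewal processes with gaps distributed as the $T_i$. Let $Y(u)$ be the vector of times from $u$ to their next epochs strictly after $u$. For each $u$, it has the distribution of $Y$.

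The process $u\mapsto v_{t-u}(Y(u))$ is constant between epochs and vanishes at $u=t$. Almost surely no two epochs coincide. At an epoch $u$ of process $i$, it decreases by
$$v_{t-u}(Y(u)^{i\to0})-v_{t-u}(Y(u)),$$
and coordinate $i$ of $Y(u)$ is a fresh copy of $T_i$. These epochs have rate $1/\tau_i$ and are independent of the other coordinates. Summing the decreases and taking means gives the result. ∎

## 4 Optimal Pricing with Skip-Free Arrivals

**Definition 2.** The distribution $F$ is *skip-free* if it is the distribution of $d+T$, where $d\ge0$ is a constant and $T$ is the passage time from $0$ to $\ell$ of a continuous time Markov chain on $\{0,\dots,\ell\}$. The chain moves upward only by single steps, at positive rates. Its downward jumps are unrestricted. We allow $\ell=0$ if $d>0$.

The class contains the constants, all finite sums of independent exponentials, and their shifts. It therefore has members with any mean and any coefficient of variation in $[0,1]$. Slotted arrivals correspond to a constant interarrival time, with valuation zero in an empty slot.

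**Theorem 3.** *Let $F$ be skip-free with mean $1/\lambda$.*

*(a) For every $H$ with mean $1/\mu$ and every price vector $\mathbf p$, there is a policy such that*
$$\big|\mathbb ER(t)-R_M(\mathbf p)\,t\big|\le\sum_{k<K}p_k\qquad\text{for all }t\ge0.$$
*The policy uses $H$ only to draw at most $K$ random variables at time zero.*

*(b) The infimum of $R^*(F,H)$ over all $H$ with mean $1/\mu$ equals $\theta^*$.*

The policy quotes $p_k$ when a virtual system has $k$ busy servers. We first compute the revenue of that system, and then show how the real arrivals can drive it.

### 4.1 The virtual system

At level $k$, the virtual system has $k$ jobs in service and a stack of $K-k$ *offers*. The offer at height $i$ has price $p_{K-i}$, so the top offer has price $p_k$.

A new offer receives a running time with distribution $F$, a valuation, and a service time with distribution $H$, all independent. Only the top offer runs. It *expires* when its running time is used up. There are three transitions.

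- An offer expires, and its valuation is at least its price. The price is earned. The offer leaves the stack and becomes a virtual job with its service time.
- An offer expires, and its valuation is lower. A new offer replaces it.
- A virtual job ends. A new offer is placed on top of the stack, and the offer below is suspended.

At a common instant, expiry precedes job completions.

The initial level has the distribution $\pi$ in (2). The initial offers have independent running times with the equilibrium distribution of $F$. The initial jobs have independent remaining times with the equilibrium distribution of $H$.

**Lemma 4.** *The mean virtual revenue in $[0,t]$ is $R_M(\mathbf p)\,t$.*

*Proof.* Let $v_t(y;x)$ be the mean revenue in $[0,t]$ when the offers have remaining times $y$, listed from the top, and the jobs have remaining times $x$. For any $\eta>0$, at most $K+t/\eta$ offers with running time above $\eta$ are created by time $t$. Choosing $\eta$ with $\mathbb P(U>\eta)>0$ shows that $v_t$ is bounded.

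Let $Y^j$ and $X^k$ be lists of $j$ and $k$ independent equilibrium variables for $F$ and $H$, respectively. With independent $U\sim F$ and $S\sim H$, set
$$\alpha_k=\mathbb Ev_s(Y^{K-k-1};S,X^k),\qquad \beta_k=\mathbb Ev_s(U,Y^{K-k-1};X^k),\qquad k<K.$$

Apply Lemma 1 at each level, conditionally on the times of the suspended offers. The top offer at level $k$ contributes to the integrand
$$\lambda\pi_k\big[q_k(p_k+\alpha_k)+(1-q_k)\beta_k-\beta_k\big]=\lambda\pi_kq_k(p_k+\alpha_k-\beta_k).$$
The $k+1$ jobs at level $k+1$ contribute $(k+1)\mu\pi_{k+1}(\beta_k-\alpha_k)$. By (2), the terms in $\alpha_k$ and $\beta_k$ cancel. The integrand is therefore $R_M(\mathbf p)$ for every $s$. ∎

### 4.2 Turns of the arrival process

A skip-free arrival stream has a Markov *phase* process. After an arrival, the phase moves through $[0,d)$ at unit speed and then follows the chain from state $0$. The next arrival occurs when the chain reaches $\ell$. Since upward steps have size one, every phase is visited in every interarrival interval.

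A *turn* from phase $\omega$ is a path of this process that starts at $\omega$ and stops at its first visit to $\omega$ at or after the next arrival.

**Lemma 5.** *For every $\omega$, a turn from $\omega$ contains exactly one arrival, and its duration has distribution $F$.*

*Proof.* After the arrival, $\omega$ is visited before another arrival occurs. This proves the first claim.

By the strong Markov property, an interarrival time is the sum of two independent times. One runs from an arrival to the first visit to $\omega$, and the other from $\omega$ to the next arrival. A turn consists of independent copies of these two times in the opposite order. ∎

### 4.3 Proof of Theorem 3

*(a)* We construct the real and virtual systems together.

**Step 1: Driving the virtual system.** When an offer is created, draw for it an independent turn from the current phase. Its running time is the duration of this turn. By Lemma 5, this duration has distribution $F$ given all earlier draws. The virtual system thus has the distribution described in Section 4.1.

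While such an offer is on top, the phase follows its turn. While an initial offer is on top, or the stack is empty, the phase evolves using separate randomness.

Every non-initial offer resumes at the phase at which it was suspended. Indeed, all the offers placed above it have by then completed their turns. By induction on the nesting, each of them ended at the phase where it began.

The pieces therefore join into one path. Switches between pieces occur at stopping times. Given the past, the unrun part of a turn evolves as the phase process from the current phase. By the strong Markov property, the joined path is a phase process. Its arrivals form a renewal process with distribution $F$, and we take them as the real arrivals. An arrival is handled before any virtual transition at the same instant.

**Step 2: The policy.** Each non-initial offer meets exactly one real job during its turn. Give that job the valuation and service time of the offer. These have played no role so far, so the real input has the distribution required in Section 2.

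Quote this job the price of the offer. If it accepts, it starts service at once, while its virtual copy starts when the offer expires. All other real jobs receive independent valuations and service times, and are turned away.

A server is available whenever such a price is quoted. A virtual copy starts no earlier than its real job and has the same length. Hence each real job in service corresponds to an accepted offer in the stack or to a virtual job in service. There are $K$ offers and virtual jobs in total, and the top offer has not yet been accepted. So at most $K-1$ servers are busy.

The provider can follow this construction. At time $A_n$, it samples the phase path on $[A_{n-1},A_n]$ from its conditional distribution given $U_n$. It then brings the virtual system up to date. If a virtual copy has ended, its real job has also ended, and its service time has been observed. The variables of the initial offers and jobs are drawn at time zero.

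**Step 3: Revenue.** The virtual revenue by time $t$ includes payments for initial offers, which the real revenue lacks. The real revenue includes payments for accepted offers that have not yet expired. Each amount is at most $\sum_kp_k$. Lemma 4 now gives (a).

*(b)* Part (a) gives $R^*(F,H)\ge\theta^*$. For the converse, let $H_\varepsilon$ be exponential with rate $\varepsilon\mu$ with probability $\varepsilon$, and zero otherwise. Its mean is $1/\mu$. Since $U_n>0$, jobs of length zero are never seen by later arrivals.

Put $c(k)=\sum_{i<k}\Delta_i$. Let $Z_n'$ be the number of jobs of positive length in service just after job $n$ is handled. On $\{Z_n=k\}$, inequality (1) gives
$$\mathbb E\Big[r_n-\frac{c(Z_n')-c(Z_n)}{\varepsilon}\,\Big|\,\mathcal F_n\Big]\le m(\Delta_k)1_{\{k<K\}}.$$

Given $Z_n'=k$ and $U_{n+1}$, the number of departures before the next arrival is binomial with parameters $k$ and $1-e^{-\varepsilon\mu U_{n+1}}$. Since $\mathbb EU_{n+1}<\infty$, dominated convergence gives
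$$\varepsilon^{-1}\,\mathbb E[c(k)-c(Z_{n+1})\mid Z_n'=k]\to k\mu\Delta_{k-1}/\lambda\qquad(\varepsilon\to0).$$
Moreover, $Z_n'\ne Z_n$ has conditional probability at most $\varepsilon$. Using (3), we obtain
$$\mathbb E\Big[r_n-\frac{c(Z_{n+1})-c(Z_n)}{\varepsilon}\,\Big|\,\mathcal F_n\Big]\le\frac{\theta^*}\lambda+o(1),$$
uniformly in $n$ and in the policy.

Multiply by $1_{\{A_n\le t\}}$ and sum over $n$. The terms in $c$ telescope to a quantity that is bounded for fixed $\varepsilon$. Hence $R^*(F,H_\varepsilon)\le\theta^*+o(1)$. ∎

## 5 General Arrival Processes

We now solve Problem B. Set $g_0=0$, and define $g_j=g_{j-1}+\delta_j$ for $j\in[K]$, where $\delta_j\ge0$ solves
$$g_{j-1}+\delta_j=m(a\delta_j). \tag{4}$$
By induction, $g_{j-1}\le m(0)$. Since $m$ is continuous and nonincreasing, the solution exists and is unique. Let $u_j$ be a price attaining $m(a\delta_j)$.

The *ladder policy* attaches the price $u_j$ to server $j$. Each job is offered the idle server with the largest index, at the price of that server. The policy depends on the traffic only through $a$.

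**Theorem 6.** *Consider any system of Section 2 with arrival rate $\lambda$ and mean overlap $a$.*

*(a) The ladder policy satisfies $\mathbb ER(t)\ge g_K\,\mathbb EN_t$ for all $t$.*

*(b) The optimal revenue rate satisfies*
$$\lambda g_K\ \le\ R^*(F,H)\ \le\ \frac{\lambda g_K}{1-(1-1/K)^K}. \tag{5}$$
*In particular, the ladder policy earns more than a fraction $1-1/e$ of the optimal revenue.*

*(c) For every $\lambda$, $a$, $K$ and $\overline G$, some $(F,H)$ attains the lower bound in (5). Thus the ladder policy is maximin optimal.*

*(d) For every $K$, some system attains the upper bound in (5).*

*Proof.* *(a)* Let $b_j$ be the mean number of jobs that arrive by time $t$ and find all of the servers $j,\dots,K$ busy. Put $b_{K+1}=\mathbb EN_t$. The mean number of jobs offered server $j$ is $b_{j+1}-b_j$.

Each job counted in $b_j$ belongs to the overlap of an earlier job admitted to server $j$. The overlap of a job is independent of its arrival time, its server and its decision to join. Therefore
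$$b_j\le a\,\overline G(u_j)\,(b_{j+1}-b_j).$$

By (4), we have $u_j\overline G(u_j)=g_j+a\delta_j\overline G(u_j)$. The mean revenue of server $j$ is thus
$$u_j\overline G(u_j)(b_{j+1}-b_j)\ \ge\ g_j(b_{j+1}-b_j)+\delta_jb_j\ =\ g_jb_{j+1}-g_{j-1}b_j .$$
The sum over $j$ telescopes to $g_K\mathbb EN_t$.

*(b)* The lower bound follows from (a). For the upper bound, fix any policy. Among the jobs that arrive by time $t$, let $x$ be the mean number admitted and $y$ the mean number that find an idle server.

Let $a_s$ be the mean overlap when service times are truncated at $s$. Then $a_s\uparrow a$ as $s\to\infty$. Job $i$ lies in the overlap of exactly $Z_i$ admitted jobs. Counting these pairs gives
$$a_sx\le\mathbb E\sum_{i\le N_{t+s}}Z_i\le K\,\mathbb EN_{t+s}-y.$$

Apply (1) with $B=a\delta_j$, for which $m(B)=g_j$. We obtain
$$\mathbb ER(t)\le g_jy+a\delta_jx\le(g_j-\delta_j)y+K\delta_j\mathbb EN_{t+s}+(a-a_s)\delta_j\mathbb EN_t .$$
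Here $g_j-\delta_j=g_{j-1}\ge0$ and $y\le\mathbb EN_t$. Divide by $t$, and let $t\to\infty$ and then $s\to\infty$. With $g^*=R^*(F,H)/\lambda$, this gives
$$g^*\le g_{j-1}+K\delta_j,\qquad j\in[K]. \tag{6}$$
Equivalently, $g^*-g_j\le(1-1/K)(g^*-g_{j-1})$. Iterating from $g_0=0$ proves (5).

*(c)* Let $U_n=0$ with probability $a/(1+a)$, and $U_n=(1+a)/\lambda$ otherwise. Let the service time be a positive constant smaller than $(1+a)/\lambda$. The arrival rate is $\lambda$, and the overlap is geometric with mean $a$. All servers are idle after each positive gap.

Let $I_n=K-Z_n$. By (1) and (4),
$$\mathbb E[r_n+a\,g_{I_n-e_n}\mid\mathcal F_n]\le(1+a)g_{I_n}.$$
This also holds when $I_n=0$. Next, $I_{n+1}$ equals $I_n-e_n$ with probability $a/(1+a)$, and equals $K$ otherwise. Hence
$$\mathbb E[r_n+(1+a)g_{I_{n+1}}\mid\mathcal F_n]\le(1+a)g_{I_n}+g_K .$$
Multiplying by $1_{\{A_n\le t\}}$ and summing gives $\mathbb ER(t)\le g_K\mathbb EN_t+(1+a)g_K$ for every policy.

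*(d)* Take $U_n=1/\lambda$, $S_n=(K-\tfrac12)/\lambda$ and $V_n=1$. Then $a=K-1$. At price one no job is blocked, so $R^*=\lambda$. Here $m(B)=(1-B)^+$, and (4) gives $g_j=1-(1-1/K)^j$. ∎

*Remark 1.* Part (a) does not need renewal arrivals. It is enough that the mean overlap of each job, given the past and its decision to join, is at most $a$.

*Remark 2.* Theorem 6 identifies when revenue vanishes in heavy traffic. Suppose that valuations are at most $\bar v$. Equation (4) gives
$$g_1=\max_p\frac{p\overline G(p)}{1+a\overline G(p)}.$$
Using $g_K\ge g_1$, and (6) with $j=1$, we get
$$\frac{\lambda\, m(0)}{1+a}\le R^*(F,H)\le\frac{K\lambda\,\bar v}{1+a}.$$
For fixed $K$ and $\overline G$, the optimal revenue thus vanishes exactly when $\lambda/(1+a)$ does. With exponential service, this ratio is $\lambda(1-\mathbb Ee^{-\mu U})$, the quantity found in [1] for a fixed price.

## 6 Uniform Pricing in Networks

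Now let $K$ servers move among $M$ sites, as in a shared vehicle system. They start idle at given sites. The sites have independent renewal arrival streams, with strictly positive interarrival times of finite mean.

Each job has a destination, a service time of finite mean, and a valuation. These triples are i.i.d. at each site, and independent across sites and of the arrivals. A trip from $i$ to $j$ has a fixed price $p_{ij}$. A job is *willing* if its valuation is at least its price. A willing job takes an idle server from its site if there is one, and is lost otherwise. The server becomes idle at the destination when the service ends.

Let $\lambda_i>0$ be the rate of willing jobs at site $i$. Let $P_{ij}$ be the probability that such a job goes to $j$, and $\tau_{ij}\ge0$ its mean service time in that case. We assume that $P$ is irreducible, with stationary distribution $w$.

Consider configurations with $n_i$ servers idle at site $i$ and $k_{ij}$ travelling from $i$ to $j$, with $K$ servers in total. Define
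$$\pi^K(n,k)=\frac1{\Gamma_K}\prod_i\Big(\frac{w_i}{\lambda_i}\Big)^{n_i}\prod_{i,j}\frac{(w_iP_{ij}\tau_{ij})^{k_{ij}}}{k_{ij}!},\qquad \theta_i=w_i\frac{\Gamma_{K-1}}{\Gamma_K}, \tag{7}$$
where $\Gamma_K$ is the normalizing constant. The $\theta_i$ are the classical admission rates under Poisson demand.

A distribution with tail $\overline F(t)=\mathbb P(U>t)$ is *NBU* if $\overline F(s+t)\le\overline F(s)\overline F(t)$ for all $s,t\ge0$. It is *NWU* if the reverse inequality holds.

**Theorem 7.** *In this network, let $D_i(t)$ be the number of admissions at site $i$ by time $t$.*

*(a) If all interarrival distributions are NBU, then $\liminf_t\mathbb ED_i(t)/t\ge\theta_i$ for every $i$.*

*(b) If all are NWU, then $\limsup_t\mathbb ED_i(t)/t\le\theta_i$ for every $i$.*

*(c) The same bounds hold for departures in the closed network of FIFO single server queues with routing $P$ and these travel times. Here queue $i$ has i.i.d. positive processing times with mean $1/\lambda_i$, all NBU for the lower bound and all NWU for the upper bound.*

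The mean revenue is $\sum_i\mathbb ED_i(t)\sum_jP_{ij}p_{ij}$. Hence every such price list earns at least its Poisson revenue under NBU demand, and at most that revenue under NWU demand.

### 6.1 Auxiliary results

Let the $r$th departure from site $i$ occur at time $C_{i,r}$, with destination $J_{i,r}$ and travel time $S_{i,r}$. We call these last two variables its *marks*.

Let $E_{i,r}(C)$ be the $r$th smallest time at which a server becomes available at site $i$. These times are the starting times of the servers that begin at $i$, together with all $C_{l,h}+S_{l,h}$ for which $J_{l,h}=i$. The queueing network with processing times $u_{i,r}$ obeys
$$C_{i,r}=\max\{C_{i,r-1},E_{i,r}(C)\}+u_{i,r}. \tag{8}$$
The first lemma is the standard monotonicity of this recursion.

**Lemma 8.** *Let $C$ and $C'$ have the same marks, with finitely many entries of $C'$ below any level. Let each server start at the same site in both, and no later in $C$. Let $I$ be a finite set of indices that contains every $(i,0)$, and suppose $C\le C'$ on $I$. Outside $I$, suppose that $u_{i,r}>0$, that $C$ satisfies (8), and that $C'$ satisfies (8) with $\ge$. Then $C\le C'$.*

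*Proof.* Otherwise, take an index with $C_{i,r}>C'_{i,r}$ for which $C'_{i,r}$ is least. It lies outside $I$. The entry $C'_{i,r-1}$ is strictly smaller than $C'_{i,r}$. So are the departures that supply the first $r$ servers to site $i$ under $C'$. On all these indices, $C\le C'$. Hence $E_{i,r}(C)\le E_{i,r}(C')$, and (8) gives $C_{i,r}\le C'_{i,r}$, a contradiction. ∎

The next lemma is the reason that NBU suffices.

**Lemma 9.** *Let $U\sim F$ have mean $1/\lambda$, and let $Y$ be an independent equilibrium variable. Let $\varphi(s,z)$ be bounded, measurable and nonincreasing in $s\in[0,z]$. If $F$ is NBU, then*
$$\mathbb E\varphi(Y,Y+U)\ge\mathbb E\varphi(U,Y+U).$$
*If $F$ is NWU, the inequality is reversed.*

*Proof.* The pair $(U,Y+U)$ has distribution $\lambda\,\kappa_z(du)\,dz$, where $\kappa_z(du)=\overline F(z-u)F(du)$ on $[0,z]$. Let $U'$ be an independent copy of $U$. For $0\le s\le z$,
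$$\kappa_z\{u>s\}=\mathbb P(U>s,\ U+U'>z)-\overline F(z).$$
Exchanging the roles of $U$ and $U'$, we also have
$$\kappa_z\{z-u>s\}=\mathbb P(U'<z-s,\ U+U'>z).$$
The last event implies $U>s$. Subtracting gives
$$\kappa_z\{u>s\}-\kappa_z\{z-u>s\}=\overline F(s)\,\mathbb P(U'\ge z-s)-\overline F(z).$$

For all but countably many $s$, the right side equals $\overline F(s)\overline F(z-s)-\overline F(z)$. The left side is right continuous in $s$. Hence, given $Y+U$, the variable $Y$ is stochastically smaller than $U$ in the NBU case and larger in the NWU case. ∎

A *state* $z$ of the queueing network specifies the ordered processing times of the servers waiting at each site, and the remaining times of the travelling servers. All later processing times and all marks are fresh.

Let $\nu_K$ be the following distribution on states. The configuration has distribution $\pi^K$. All specified times are independent and have their equilibrium distributions. This applies to every position in each queue, not only the first.

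Fix a site $i_0$. Let $v_t(z)$ be the mean number of its departures in $[0,t]$ from state $z$.

**Lemma 10.** *Start the queueing network with all servers waiting at given sites, with fresh processing times. If $\int v_t\,d\nu_K\ge\theta t$ for all $t$, then $\liminf_t\mathbb ED_{i_0}(t)/t\ge\theta$. If $\int v_t\,d\nu_K\le\theta t$ for all $t$, then $\limsup_t\mathbb ED_{i_0}(t)/t\le\theta$.*

*Proof.* See Appendix A. ∎

### 6.2 Proof of Theorem 7

**Step 1: An identity for the queueing network.** Draw a state from $\nu_{K-1}$ and add one server. Denote the resulting mean of $v_s$ by

- $\alpha_i(s)$, if the server joins the back of queue $i$ with a fresh processing time;
- $\beta_i(s)$, if it joins the front of queue $i$ with a fresh processing time;
- $\gamma_{ij}(s)$, if it begins a fresh trip from $i$ to $j$.

The function $v_t$ is bounded by $K$ plus a renewal function. Apply Lemma 1 in each configuration, conditionally on the times behind the heads of the queues. The running clocks are the heads of the queues and the remaining travel times. With $\mathbf e_i$ and $\mathbf e_{ij}$ denoting unit vectors, (7) gives
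$$\lambda_i\,\pi^K(n+\mathbf e_i,k)=\theta_i\,\pi^{K-1}(n,k),$$
$$(k_{ij}+1)\,\pi^K(n,k+\mathbf e_{ij})=\theta_iP_{ij}\tau_{ij}\,\pi^{K-1}(n,k).$$

The head of queue $i$ therefore contributes to the integrand
$$\theta_i\Big(1_{\{i=i_0\}}+\sum_jP_{ij}\gamma_{ij}-\beta_i\Big).$$
The trips from $i$ to $j$ contribute $\theta_iP_{ij}(\alpha_j-\gamma_{ij})$. This remains correct when $\tau_{ij}=0$, since then $\gamma_{ij}=\alpha_j$. Using $\sum_i\theta_iP_{ij}=\theta_j$, we obtain
$$\int v_t\,d\nu_K=\theta_{i_0}t+\sum_i\theta_i\int_0^t\big(\alpha_i(s)-\beta_i(s)\big)\,ds. \tag{9}$$

**Step 2: The sign of the remainder.** In $\beta_i$, the processing times in queue $i$ are $(U,Y_1,\dots,Y_n)$. In $\alpha_i$, they are $(Y_1,\dots,Y_n,U)$. We pass from the first list to the second by $n$ adjacent interchanges, keeping the marks attached to positions.

Condition on all other times in the state, and on the sum of the two times being interchanged. Among the departures of the initially waiting servers, only the first of these two then depends on how the sum is split. Apply Lemma 8, with $I$ containing these initial departures. It shows that $v_s$ is nonincreasing in the first of the two times.

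By Lemma 9, each interchange weakly increases the mean of $v_s$ in the NBU case. It weakly decreases the mean in the NWU case. So $\alpha_i\ge\beta_i$ or $\alpha_i\le\beta_i$, respectively. Equation (9) and Lemma 10 prove (c).

**Step 3: The priced network.** Suppose that the arrival streams are NBU. The willing jobs at site $i$ form a renewal process, whose gap distribution we call $F_i$.

This distribution is also NBU. Suppose that a gap has lasted for time $s$. Given the past, the time to the next arrival of any kind is stochastically smaller than a fresh interarrival time. The further time to a willing arrival is independent of it, and has the same distribution as in a fresh gap.

The admission times satisfy (8) with $u_{i,r}=W_{i,r}$. Here $W_{i,r}>0$ is the wait from the stopping time $\max\{C_{i,r-1},E_{i,r}(C)\}$ to the next willing arrival at site $i$. Given the past, it has the residual distribution of $F_i$ at the current age. This is stochastically smaller than $F_i$.

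Generate $W_{i,r}$ by applying its conditional quantile function to a fresh uniform variable. Apply the quantile function of $F_i$ to the same variable to obtain $U_{i,r}\ge W_{i,r}$. Generate the lost arrivals from separate randomness. The $U_{i,r}$ are then independent, have distributions $F_i$, and are independent of the marks.

By Lemma 8, each admission occurs no later than the corresponding departure in the queueing network with processing times $U_{i,r}$. Hence (a) follows from (c). For NWU streams, each stochastic inequality in this step is reversed, which gives (b). ∎

## 7 Numerical Evaluation

We take the example of [1], with $K=5$, $\lambda=25$, $\mu=2$ and $\overline G(p)=e^{-p}$. Its Markovian optimum is $\theta^*\approx7.73$. By Theorem 3, this revenue can be earned with constant, Erlang or shifted exponential interarrival times of the same mean, for every service distribution with mean $1/2$.

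The Poisson system has $a=12.5$. Here $m(B)=e^{-1-B}$. With $x_j=ag_j$, recursion (4) becomes
$$x_j+\log x_j=x_{j-1}+\log a-1,\qquad u_j=1+x_j-x_{j-1}.$$

| Server $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Price $u_j$ | 2.28 | 1.80 | 1.56 | 1.41 | 1.31 |
| $\lambda g_j$ | 2.56 | 4.15 | 5.27 | 6.09 | 6.72 |

These five prices secure a revenue rate of about $6.72$ in every system with the same $\lambda$ and $a$, however bursty its arrivals. This is about $87\%$ of the Markovian optimum, and no policy can guarantee more.

## 8 Conclusion

We found the exact worst case of the optimal revenue with general service times in two settings. For skip-free arrivals and a given mean service time, it is the $M/M/K/K$ optimum. For arbitrary renewal arrivals with a given rate and mean overlap, it is attained by geometric batches and secured by prices attached to servers. For static prices in irreducible closed networks, Poisson demand is the worst NBU demand.

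Our argument for dynamic prices needs every arrival phase to be visited in each interarrival interval. It does not cover uniform interarrival times, for example. We do not know whether $R^*(F,H)\ge\theta^*$ holds for all NBU distributions $F$.

## Appendix A: Proof of Lemma 10

A *placement* is a start with all servers waiting at specified sites, with fresh processing times. There are finitely many placements. Let $D^b(t)$ count the departures from site $i_0$ under placement $b$. Let $f_-(t)$ and $f_+(t)$ be the minimum and maximum of $\mathbb ED^b(t)$ over placements.

**Step 1: Comparing two placements.** Start from $b$, and assign target sites to the servers so that the targets form $b'$. Move the servers one at a time while the others wait. The current server is processed with the next unused processing time and mark at its site, and then travels. It continues until it reaches its target.

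By irreducibility, all servers reach their targets at a finite random time $\Lambda$. From then on, run the network without delay. The unused variables are fresh, so this continuation is a copy of the network under $b'$, independent of $\Lambda$.

The whole schedule satisfies (8) with $\ge$. Lemma 8 gives $D^b(t+\Lambda)\ge D^{b'}(t)$. Hence, for every $\varepsilon>0$, there is a constant $c$ such that
$$f_-(t+c)\ge(1-\varepsilon)f_+(t)\qquad\text{for all }t. \tag{10}$$

**Step 2: Comparing $\nu_K$ with a placement.** Start from $z\sim\nu_K$, and write $D^z$ for the departure count. Follow each travelling server to the end of its trip, and each waiting server to the end of its first trip. Let $b$ be the random placement formed by these $K$ destinations. Let $\Lambda$ be the time by which all of them have been reached.

Remove the first $n_i$ departures at each site $i$, and renumber the rest as $\widetilde C$. These satisfy (8) for the placement $b$, with fresh variables. The starting times of the servers and the values $\widetilde C_{i,0}$ lie in $[0,\Lambda]$.

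Let $C^b$ be the solution with the same fresh variables and all these times equal to zero. Lemma 8 gives $C^b\le\widetilde C\le C^b+\Lambda$. Therefore
$$D^z(t)\le K+D^b(t),\qquad D^z(t+\Lambda)\ge D^b(t).$$

Given $b$, the process $D^b$ is independent of $\Lambda$. After enlarging $c$ if necessary, we obtain
$$\int v_t\,d\nu_K\le K+f_+(t),\qquad \int v_{t+c}\,d\nu_K\ge(1-\varepsilon)f_-(t). \tag{11}$$

**Step 3: Conclusion.** Under the first hypothesis of the lemma, (10) and (11) give
$$f_-(t+c)\ge(1-\varepsilon)(\theta t-K).$$
Under the second, they give
$$(1-\varepsilon)^2f_+(t)\le\theta\,(t+2c).$$
Divide by $t$, and let $t\to\infty$ and then $\varepsilon\to0$. ∎
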